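\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\hb}{\bm{h}}
\newcommand{\xb}{\bm{x}}
\newcommand{\zb}{\bm{z}}
\newcommand{\pb}{\bm{p}}
\newcommand{\mb}{\bm{m}}
\newcommand{\bb}{\bm{b}}
\newcommand{\ub}{\bm{u}}
\newcommand{\mW}{\bm{W}}
\newcommand{\rgcn}{\textsf{R-GCN}}
\newcommand{\comp}{\textsf{CompGCN}}
\newcommand{\wl}{$1$-\textsf{WL}}
\newcommand{\rwl}{$1$-\textsf{RWL}}
\newcommand{\CR}[1]{C_{\mathsf{R}}^{(#1)}}
\newcommand{\CW}[1]{C_{\mathsf{WR}}^{(#1)}}
\newcommand{\RL}{\mathsf{RELABEL}}

\title{Weisfeiler and Leman Go Relational, the Short Way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

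\begin{abstract}
Relational GCNs and Compositional GCNs are standard neural architectures for multi-relational graphs. Barcel\'o, Galkin, Morris, and Romero proved that both can distinguish exactly the vertices that a relational Weisfeiler--Leman algorithm distinguishes. Their proof decodes features into color counts, packs the counts into integers, and builds a non-singular threshold matrix from these. We give a self-contained proof of about a page that needs none of these steps. The weight vectors of a layer are the vectors that the layer receives as input. Two multisets of equal size are then told apart by the neuron of the longest vector in which they differ. One argument covers both architectures, the sign and ReLU activations, and every composition function in the original theorems, with one layer per iteration and no biases. It also extends to other common activations and, for the sign function, yields integer weights of polynomial magnitude.
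\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) compute vertex features by passing messages along edges \citep{Sca09,Gil17}. Their ability to tell vertices apart is measured by the $1$-dimensional algorithm of \citet{WL68}, or \wl. No GNN separates more vertices than the \wl, and suitable GNNs separate just as many \citep{Mor19,Xu19}.

For graphs with several edge relations, two widely used architectures are \rgcn{} \citep{Sch18} and \comp{} \citep{Vas20}. The main result of \citet[Theorems~1 and~2]{Bar22} is that both match a multi-relational version of the \wl, iteration by iteration. The upper bound is a routine induction. The difficulty lies in the converse, because a layer offers only one affine map and one activation with which to imitate an injective relabeling.

Two methods are known for layers of this kind. The first is due to \citet{Mor19} and is the one that \citet{Bar22} refine. It keeps distinct features linearly independent. In each iteration it applies a right inverse to recover color counts, reads the counts as digits of an integer, places thresholds between the resulting integers, and checks that a sign matrix is non-singular. ReLU and some composition functions then need further arguments. The second method, whose simplest form is due to \citet{Bra24}, keeps scalar features independent over the rationals, using the zeros and Taylor coefficients of analytic functions. It does not apply to sign or ReLU, the activations for which the relational theorem was proved.

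\paragraph{Present Work.} We show that a layer need not decode its input at all.
\begin{itemize}
\item We prove the equivalence of \citet{Bar22} with the same activations, initial features, depth, and width. The proof rests on one observation: a longest vector of a finite set is cut off from the others by a hyperplane orthogonal to it. We invert no matrix, expand no number into digits, and rely on no earlier result about neural networks.
\item The same induction gives their characterization of \comp{} with summation or concatenation. The two-layer simulations that they use for summation and circular correlation become unnecessary.
\item With a few more lines, we cover every non-constant activation with a finite limit at $-\infty$, and we obtain weights of logarithmic bit length for the sign function.
\end{itemize}
Subsection~\ref{sec:related} of the appendix says which ideas come from earlier work.

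\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$ and use $\{\!\!\{\dots\}\!\!\}$ for multisets. Vectors are rows unless stated otherwise, and $\|\cdot\|$ is the Euclidean norm.

Throughout, $G=(V,R_1,\dots,R_r,\ell)$ is a \emph{labeled, multi-relational graph}. It has $n\ge1$ vertices, $r\ge1$ sets $R_i$ of undirected edges, and a labeling $\ell\colon V\to\mathbb{N}$. The set of $R_i$-neighbors of $v$ is $N_i(v)$. The multiset $N(v)$ contains a vertex once for each $N_i(v)$ to which it belongs.

A \emph{coloring} is any map with domain $V$. Given a coloring $C$, vertex features $\hb=(\hb_v)_{v\in V}$, and a finite multiset $S$ of vertices, we put
\[
C[S]=\{\!\!\{C(w)\mid w\in S\}\!\!\}\qquad\text{and}\qquad \hb(S)=\sum_{w\in S}\hb_w .
\]
We write $C\equiv D$ if two colorings induce the same partition of $V$. In that case, $C[S]=C[T]$ if and only if $D[S]=D[T]$.

\paragraph{Graph Neural Networks for Multi-relational Graphs.} Initial features $\hb^{(0)}$ are \emph{consistent} with $\ell$ if $\hb^{(0)}\equiv\ell$. They are an \emph{independent encoding} of $\ell$ if, in addition, the vectors of the different labels are linearly independent. One-hot vectors are an example. A layer turns the features $\hb=\hb^{(t)}$ into $\hb^{(t+1)}$, using its own parameters and an entry-wise activation $\sigma$.

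\paragraph{\rgcn.} The parameters are matrices $\mW_0,\dots,\mW_r$ and a bias $\bb$, and
\[
\hb^{(t+1)}_v=\sigma\Big(\hb_v\mW_0+\sum_{i\in[r]}\hb(N_i(v))\,\mW_i+\bb\Big).
\]

\paragraph{\comp.} The parameters are matrices $\mW_0,\mW_1$, edge features $\zb_1,\dots,\zb_r$, and a bias $\bb$. For a fixed \emph{composition function} $\phi$,
\[
\hb^{(t+1)}_v=\sigma\big(\hb_v\mW_0+\mb_v\mW_1+\bb\big),\qquad\text{where}\quad
\mb_v=\sum_{i\in[r]}\sum_{w\in N_i(v)}\phi(\hb_w,\zb_i).
\]
We say that $\phi$ \emph{can scale} if, in each dimension $d$, there is a permutation matrix $\bm{P}$ such that every map $\bm{g}\mapsto\alpha\bm{g}\bm{P}$ with $\alpha\in\RR$ equals $\phi(\cdot,\zb)$ for some $\zb$. This holds for scalar multiplication, and for point-wise multiplication with $\zb=(\alpha,\dots,\alpha)$. It also holds for circular correlation, $\phi(\bm{g},\zb)_k=\sum_j g_jz_{j+k}$ with indices in $\mathbb{Z}/d\mathbb{Z}$, since $\zb=(\alpha,0,\dots,0)$ gives $\phi(\bm{g},\zb)_k=\alpha g_{-k}$.

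\medskip
After stacking the weight matrices, both layers take the form
\begin{equation}\label{eq:layer}
\hb^{(t+1)}_v=\sigma(\xb_v\mW+\bb),\qquad
\xb_v=\begin{cases}
\big(\hb_v,\hb(N_1(v)),\dots,\hb(N_r(v))\big)&\text{for \rgcn},\\
(\hb_v,\mb_v)&\text{for \comp},
\end{cases}
\end{equation}
with no constraint on $\mW$. We call $\xb_v$ the \emph{input} at $v$.

\section{Relational Weisfeiler--Leman Algorithm}\label{sec:main}

The \emph{multi-relational} \wl{} (\rwl) of \citet{Bar22} starts from $\CR{0}=\ell$ and sets
\begin{equation}\label{eq:rwl}
\CR{t+1}(v)=\RL\big(\CR{t}(v),\,\CR{t}[N_1(v)],\dots,\CR{t}[N_r(v)]\big),
\end{equation}
where $\RL$ is injective. Their definition collects pairs of a color and a relation in a single multiset, which carries the same information.

\paragraph{Relationship Between \rwl, \rgcn, and \comp.} The next two statements make up their equivalence. The first is the upper bound.

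\begin{theorem}\label{thm:upper}
Consider an \rgcn{} or a \comp{} with any activation, composition function, and parameters, and with initial features consistent with $\ell$. For all $t\ge0$ and $v,w\in V$,
\[
\CR{t}(v)=\CR{t}(w)\ \Longrightarrow\ \hb^{(t)}_v=\hb^{(t)}_w .
\]
\end{theorem}

The second says that the bound is attained. We include the additional information that \citet{Bar22} give in the surrounding text and in their proof.

\begin{theorem}\label{thm:lower}
Let $\sigma$ be sign or ReLU, and let $\hb^{(0)}$ be any independent encoding of $\ell$. For \rgcn, and for \comp{} with any composition function that can scale, there are parameters such that for all $t\ge0$ and $v,w\in V$,
\[
\CR{t}(v)=\CR{t}(w)\ \Longleftrightarrow\ \hb^{(t)}_v=\hb^{(t)}_w .
\]
For $t\ge1$, the dimension of $\hb^{(t)}_v$ is the number of colors of $\CR{t}$. The biases may be prescribed arbitrarily, for instance as zero.
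\end{theorem}

The weights come from the following lemma, which does not mention graphs.

\begin{lemma}\label{lem:key}
Let $\sigma$ be sign or ReLU, and let $X\subset\RR^d$ have $q\ge1$ elements. There is a map $f(\xb)=\sigma(\xb\mW+\bb)$ into $\RR^q$, with first coordinate identically $1$, such that $\sum_{\xb\in S}f(\xb)\ne\sum_{\xb\in T}f(\xb)$ for all finite multisets $S\neq T$ over $X$.
\end{lemma}

The constant coordinate compares the sizes of $S$ and $T$. Every other coordinate belongs to a point $\pb$ of $X$ and has a multiple of $\pb$ as its weight vector. It fires at $\pb$, but at no other point of $X$ of at most the same length. Since $X$ is arbitrary, we can apply the lemma directly to the inputs in Equation~\ref{eq:layer}. Sums of the new features then determine multisets of inputs, which is all that the next layer needs. Appendix~\ref{app:main} contains the complete proofs.

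\paragraph{Other Composition Functions.} For summation and concatenation, \citet[Theorem~4]{Bar22} identify a \emph{weak} variant of the \rwl{} as the right counterpart. It starts from $\CW{0}=\ell$ and sets
\[
\CW{t+1}(v)=\RL\big(\CW{t}(v),\,\CW{t}[N(v)],\,|N_1(v)|,\dots,|N_r(v)|\big).
\]
Their result follows from the same lemma.

\begin{theorem}\label{thm:weak}
For \comp{} with point-wise summation, point-wise subtraction, or concatenation, the conclusions of Theorems~\ref{thm:upper} and~\ref{thm:lower} hold with $\CW{t}$ in place of $\CR{t}$, under the respective assumptions on $\sigma$ and $\hb^{(0)}$.
\end{theorem}

\section{Extensions and Limitations}\label{sec:more}

The results of this section are not needed for the theorems above. First, it is enough for a neuron to be nearly constant on the points at which it should not fire. This admits, for example, sigmoid, $\tanh$, softplus, ELU, and GELU.

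\begin{proposition}\label{prop:act}
Theorems~\ref{thm:lower} and~\ref{thm:weak} hold for every non-constant $\sigma\colon\RR\to\RR$ that has a finite limit at $-\infty$.
\end{proposition}

Second, packing all color counts into one integer produces exponentially large numbers. Without that step, $O(\log(rn))$ bits per parameter suffice.

\begin{proposition}\label{prop:small}
Let $\sigma$ be sign and let $\hb^{(0)}$ be the one-hot encoding of the labels occurring in $G$. For \rgcn, and for \comp{} with scalar multiplication, point-wise multiplication, or circular correlation, Theorem~\ref{thm:lower} holds with zero biases and integer parameters of absolute value at most $6r^2n^7$.
\end{proposition}

\paragraph{Limitations.} As in the original theorem, the parameters depend on $G$. For ReLU, no single network of the given depth works for all graphs \citep{Kha23}. Our argument does not treat leaky ReLU, and we do not revisit the higher-order architectures of \citet{Bar22}.

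\section{Conclusion}

We derived the equivalence of \rgcn, \comp, and the \rwl{} from the fact that a longest vector can be separated from the rest of a finite set. The architecture enters only through the check that the inputs of a layer induce the next coloring. Any other layer of the form in Equation~\ref{eq:layer} can therefore be analyzed by repeating that check.

\appendix

\section{Appendix}

\subsection{Related Work}\label{sec:related}

\paragraph{Simulations with Sign and ReLU.} Theorems~\ref{thm:upper}, \ref{thm:lower}, and~\ref{thm:weak} are due to \citet{Bar22}, apart from the freedom in the biases and the use of one layer per iteration in every case. We keep their proofs of the upper bounds and their idea of weighting relation $i$ by an $i$th power. Their lower bounds rest on the threshold lemma of \citet[Lemma~9]{Mor19}. For a single relation, \citet{Gee20} proved a ReLU counterpart of that lemma and so obtained one layer per iteration. \citet{Hua23} generalize the relational result and apply it to link prediction. \citet{Aam22} obtain much smaller networks than ours by allowing random weights and a small probability of error.

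\paragraph{Injective Sums.} The principle that a sum of features should determine a multiset of colors comes from \citet{Xu19}; see also \citet{Gro21}. Those constructions use more general update functions than the single activation of an affine map available here. \citet{Ami23} realize the principle with one layer for analytic non-polynomial activations. They also observe that piecewise linear networks can have injective sums over finite alphabets. \citet{Bra24} simplify the analytic case and point out that only integer combinations of features matter. Their proof, like ours, ends by isolating a largest term. For analytic non-polynomial activations it gives width one and graph-independent parameters, which ours does not. \citet{KL26} survey the area.

\paragraph{Interpolation.} Ordering points so that the $j$th neuron fires at the $j$th point and at no earlier one is an old device for fitting finite data \citep[e.g.,][]{SA91}. It also underlies the lemma of \citet{Mor19}. In both, the order comes from first projecting the points injectively onto a line. Using a limit of the activation, as in Proposition~\ref{prop:act}, goes back at least to \citet{HB98}. That a farthest point of a set is an exposed point is classical convex geometry.

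We therefore do not claim the existence statement of Lemma~\ref{lem:key} as new. Our contribution is the proof of the simulation in which the raw inputs serve as weights and are ordered by length. This removes both the decoding and the projection, and we have not seen it used for this purpose.

\section{Missing Proofs in Section~\ref{sec:main}}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We use induction on $t$, the case $t=0$ being consistency. Suppose that $\CR{t}(w)$ determines $\hb^{(t)}_w$ for every $w$. Then $\CR{t}(v)$ and the multisets $\CR{t}[N_i(v)]$ determine the input $\xb_v$. By Equations~\ref{eq:layer} and~\ref{eq:rwl}, the color $\CR{t+1}(v)$ determines $\hb^{(t+1)}_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Both activations satisfy $\sigma(1)=1$ and take a constant value $c<1$ on the negative numbers. List $X$ as $\pb_1,\dots,\pb_q$ in order of non-decreasing length. For $k<j$,
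\begin{equation}\label{eq:long}
2\langle\pb_k-\pb_j,\pb_j\rangle=\|\pb_k\|^2-\|\pb_j\|^2-\|\pb_k-\pb_j\|^2<0 .
\end{equation}
Define the coordinates of $f$ by
\begin{equation}\label{eq:neuron}
f_1(\xb)=\sigma(1),\qquad f_j(\xb)=\sigma\big(1+K\langle\xb-\pb_j,\pb_j\rangle\big)\quad\text{for }2\le j\le q .
\end{equation}
Then $f_j(\pb_j)=1$. By Equation~\ref{eq:long}, we can take $K$ so large that $f_j(\pb_k)=c$ whenever $k<j$.

Let $S\ne T$. If $|S|\ne|T|$, the sums of $f_1$ differ. Otherwise, cancel common elements, so that $S$ and $T$ become disjoint, non-empty, and of equal size. Let $\pb_j$ be the last point of the list that still occurs, say in $S$. All elements of $T$ come earlier, so $j\ge2$ and $f_j$ equals $c$ throughout $T$. On $S$, it takes only the values $c$ and $1$, and it takes the value $1$ at least once. Hence the sum of $f_j$ over $S$ exceeds its sum over $T$.
\end{proof}

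\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Say that features $\hb$ \emph{count} a coloring $C$ if, for all finite multisets $S$ and $T$ of vertices,
\[
\hb(S)=\hb(T)\iff C[S]=C[T].
\]
We choose the layers one at a time so that $\hb^{(t)}$ counts $\CR{t}$. Taking $S=\{v\}$ and $T=\{w\}$ then gives the claimed equivalence. An independent encoding counts $\ell$, which settles $t=0$.

Suppose that $\hb=\hb^{(t)}$ counts $\CR{t}$. By Equation~\ref{eq:rwl},
\[
\CR{t+1}(v)=\CR{t+1}(w)\iff \hb_v=\hb_w\ \text{ and }\ \hb(N_i(v))=\hb(N_i(w))\text{ for all }i\in[r].
\]
For \rgcn, this says that the inputs satisfy $\xb\equiv\CR{t+1}$. For \comp, choose $\zb_i$ to scale by $\lambda^i$, so that
\[
\mb_v=\sum_{i\in[r]}\lambda^i\,\hb(N_i(v))\,\bm{P}.
\]
These are $n$ polynomials in $\lambda$ with vector coefficients, and two different polynomials agree at only finitely many points. Fix a real $\lambda$ at which no two different ones agree. Then $\mb_v=\mb_w$ if and only if $\hb(N_i(v))=\hb(N_i(w))$ for all $i$, so again $\xb\equiv\CR{t+1}$.

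Now take $\mW$ and $\bb$ from Lemma~\ref{lem:key} for $X=\{\xb_v\mid v\in V\}$. The new features $\hb^{(t+1)}_v=f(\xb_v)$ count the coloring $v\mapsto\xb_v$, and hence they count $\CR{t+1}$. Their dimension $|X|$ is the number of colors of $\CR{t+1}$. This completes the induction.

It remains to adjust the biases. For every $t$, there is a column vector $\ub$ with $\hb^{(t)}_v\ub=1$ for all $v$. For $t=0$ it exists by linear independence, and for $t\ge1$ it is the first unit vector. Given any $\bb'$, replacing $(\mW_0,\bb)$ by $(\mW_0+\ub(\bb-\bb'),\,\bb')$ therefore leaves $\hb^{(t+1)}$ unchanged.
\end{proof}

\subsection{Other Composition Functions}

\begin{proof}[Proof of Theorem~\ref{thm:weak}]
Write $\hb=\hb^{(t)}$ and $\bm{y}_v=\sum_{i\in[r]}|N_i(v)|\,\zb_i$. Then $\mb_v=\hb(N(v))\pm\bm{y}_v$ for summation and subtraction, and $\mb_v=(\hb(N(v)),\bm{y}_v)$ for concatenation. If $\CW{t}(w)$ determines $\hb_w$ for every $w$, then $\CW{t+1}(v)$ determines $\xb_v=(\hb_v,\mb_v)$. The upper bound follows by induction.

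For the converse, suppose that $\hb$ counts $\CW{t}$, and put $\zb_i=(\lambda^i,0,\dots,0)$. Then $\mb_v$ is a polynomial in $\lambda$. Its constant coefficient records $\hb(N(v))$, and its $i$th coefficient records $|N_i(v)|$. Choosing $\lambda$ as in the proof of Theorem~\ref{thm:lower} gives $\xb\equiv\CW{t+1}$. The base case and the last two paragraphs of that proof apply unchanged.
\end{proof}

\section{Missing Proofs in Section~\ref{sec:more}}

\begin{proof}[Proof of Proposition~\ref{prop:act}]
The proofs above use the counting property only for the multisets $\{v\}$, $N_i(v)$, and $N(v)$, which have at most $M=rn$ elements. So we may restrict that property, and Lemma~\ref{lem:key}, to multisets of size at most $M$. The first coordinate of $f$ may be any non-zero constant, since $\ub$ can be rescaled.

Let $c$ be the limit of $\sigma$ at $-\infty$. As $\sigma$ is not constant, there are $a$ and $\beta$ with $\sigma(a)\ne0$ and $\delta=|\sigma(\beta)-c|>0$. Replace Equation~\ref{eq:neuron} by
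\[
f_1(\xb)=\sigma(a),\qquad f_j(\xb)=\sigma\big(\beta+K\langle\xb-\pb_j,\pb_j\rangle\big)\quad\text{for }2\le j\le q.
\]
By Equation~\ref{eq:long}, we can take $K$ so large that $|f_j(\pb_k)-c|<\delta/(2M)$ whenever $k<j$. Multisets of different sizes are separated by $f_1$. For $S\ne T$ of equal size, cancel common elements and choose $\pb_j$ as before. The sums of $f_j$ then differ by
\[
\sum_{\xb\in S}\big(f_j(\xb)-c\big)-\sum_{\xb\in T}\big(f_j(\xb)-c\big).
\]
The copies of $\pb_j$ contribute at least $\delta$ in absolute value. There are fewer than $2M$ other terms, and together they contribute less than $\delta$. Hence the difference is not zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
We follow the proof of Theorem~\ref{thm:lower}. All features have at most $n$ entries, each in $\{-1,0,1\}$.

For \comp, replace the powers $\lambda^i$ by integers $\alpha_i\in[n^2]$. We need $\mb_v\ne\mb_w$ whenever $\hb(N_i(v))\ne\hb(N_i(w))$ for some $i$. For such $v$, $w$, and $i$, once the other factors are fixed, at most one value of $\alpha_i$ fails. Each of the fewer than $n^2$ pairs thus excludes at most a $1/n^2$ fraction of $[n^2]^r$, so some choice works for all pairs. The entries of the edge features are then integers between $0$ and $n^2$.

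In both architectures, $\xb_v$ is now an integer vector with entries of absolute value at most $rn^3$, and $\|\xb_v\|^2\le2r^2n^7$. The inner products in Equation~\ref{eq:long} are negative integers, so $K=2$ suffices. The columns of $\mW$ are then zero and the vectors $2\pb_j^{\top}$. The entries of $\bb$ are $1$ and the numbers $1-2\|\pb_j\|^2$. Removing the bias adds $\ub\bb$ to $\mW_0$, where $\ub$ is the all-ones vector or the first unit vector. Every weight is therefore an integer of absolute value at most $2rn^3+4r^2n^7\le6r^2n^7$.
\end{proof}

\end{document}
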